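# Sign patterns and componentwise condition numbers of scaled total least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The scaled total least squares (STLS) problem with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and scale $\lambda>0$ has a unique solution when the smallest singular value $\hat\sigma_n$ of $A$ exceeds the last of the singular values $\sigma_1\ge\dots\ge\sigma_{n+1}$ of $[A\ \ \lambda b]$. Its sensitivity is commonly attributed to the gap $\hat\sigma_n-\sigma_{n+1}$. We ask for which patterns of the data this gap is irrelevant to the mixed and componentwise condition numbers. Among the sign patterns of $[A\ \ b]$ that are connected and allow full column rank, we find all those for which these condition numbers stay bounded whenever $\sigma_{n+1}/\sigma_n$ stays away from one. For these patterns the solution always exists, and its componentwise condition number is at most $4n(n+\omega)$, where $\omega=\sum_{k\le n}\sigma_{n+1}^2/(\sigma_k^2-\sigma_{n+1}^2)$. If in addition each row has at most two nonzero entries, as in a bidiagonal core problem, the bound improves to $4n(1+\omega)$. The factor $4n$ is best possible in both bounds. We also give a bound for finite perturbations and the corresponding classification of sparsity patterns.

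**Keywords** Scaled total least squares · Mixed and componentwise condition number · Sign pattern · Core problem · Relative gap

**Mathematics Subject Classifications (2020)** 65F20 · 65F35 · 15B35

## 1 Introduction

Let $Ax\approx b$ be a linear system with $A\in\mathbb R^{m\times n}$ and $m>n$, in which both $A$ and $b$ contain errors. For a scale $\lambda>0$, the STLS problem of Paige and Strakoš [13] is

$$\min\|[E\ \ r]\|_F\quad\text{subject to}\quad (A+E)\lambda x=\lambda b-r. \tag{1.1}$$

It gives total least squares (TLS) at $\lambda=1$ and least squares (LS) in the limit $\lambda\to0$. Let $\sigma_1\ge\dots\ge\sigma_{n+1}$ be the singular values of $[A\ \ \lambda b]$, and let $\hat\sigma_n$ be the smallest singular value of $A$. The Golub–Van Loan condition $\hat\sigma_n>\sigma_{n+1}$ guarantees a unique solution [8].

Zhou, Lin, Wei and Qiao [19] introduced normwise, mixed and componentwise condition numbers for (1.1), the last two in order to take sparsity into account. In their experiments, all three were roughly $1/(\hat\sigma_n-\sigma_{n+1})$ when this gap was small. This raises a question: *which patterns of the data make the mixed and componentwise condition numbers indifferent to the gap?*

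Later work gave compact formulas and estimates for the normwise condition number [1, 9, 17, 18] and for the mixed and componentwise ones [5, 10]. These results evaluate the sensitivity of given data. They do not identify the patterns on which it stays bounded as the gap closes.

For singular values, the patterns that guarantee high relative accuracy are known [3, 4]. For bidiagonal and acyclic matrices, the change in a singular vector is bounded in norm in terms of a relative gap [2, 3, 7]. This does not answer the question, because the STLS solution is obtained by dividing by one entry of a singular vector, and that entry may be tiny. Small eigenvector entries of certain tridiagonal matrices are studied in [12], and patterns that determine the signs of an LS solution in [16].

In this paper we answer the question for all connected sign patterns that allow full column rank. We describe an explicit family of patterns, called admissible, on which every entry of the solution obeys a relative perturbation bound involving only $n$ and the ratios $\sigma_{n+1}/\sigma_k$. On each of the other patterns, even the mixed condition number is unbounded while $\sigma_{n+1}/\sigma_n$ stays away from one. The family contains the incompatible bidiagonal core problems of [14] and some full triangular patterns, but not all acyclic patterns.

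Two earlier ideas enter the proofs. The use of Perron–Frobenius theory for an inverse Gram matrix goes back to Reiersøl's work on errors-in-variables models; see [11] for this and for a related theorem of Shapiro. We also use a trace inequality of Seneta [15] for Markov chains.

We write $X^\dagger$ for the Moore–Penrose inverse and $\operatorname{adj}X$ for the adjugate. Absolute values and the relation $\le$ are entrywise, whereas $X\succeq0$ means that $X$ is positive semidefinite. The coordinate vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\operatorname{osc}y=\max_jy_j-\min_jy_j$. Vectors are divided entrywise, with $0/0=0$.

Section 2 contains the definitions and two lemmas. Section 3 proves the bounds for admissible patterns, and Section 4 proves the converse. Section 5 gives examples, including those that show sharpness. Section 6 concludes the paper.

## 2 Preliminaries

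In this section we express the condition numbers through a singular vector, introduce sign classes, and prove two auxiliary results.

Put $N=n+1$, $C=[A\ \ \lambda b]$, $H=C^TC$ and $\sigma=\sigma_{n+1}$. Let $v$ be a unit right singular vector of $C$ for $\sigma$. Since we shall permute columns, we use the subscript $b$ for the position of the column $\lambda b$.

The number $\hat\sigma_n$ is the minimum of $\|Cw\|_2$ over unit vectors with $w_b=0$. Therefore

$$\hat\sigma_n>\sigma \tag{2.1}$$

holds if and only if no nonzero $w\in\ker(H-\sigma^2I)$ has $w_b=0$. This is equivalent to $\sigma_n>\sigma$ and $v_b\ne0$. Under (2.1), the STLS solution satisfies [8, 13]

$$\lambda x_j=-v_j/v_b,\qquad (A^TA-\sigma^2I)x=A^Tb. \tag{2.2}$$

**Definition 2.1** ([19]) Suppose that (2.1) holds and $x\ne0$. Let $\Delta_x$ be the change in $x$ caused by perturbations $\Delta_A,\Delta_b$. The mixed and componentwise condition numbers are

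$$\mu=\lim_{\epsilon\to0}\sup\frac{\|\Delta_x\|_\infty}{\epsilon\|x\|_\infty},\qquad \nu=\lim_{\epsilon\to0}\sup\frac1\epsilon\left\|\frac{\Delta_x}{x}\right\|_\infty,$$

where the suprema are over $|\Delta_A|\le\epsilon|A|$ and $|\Delta_b|\le\epsilon|b|$.

Both numbers depend only on $C$, and $\mu\le\nu$. They are unchanged by permutations and sign changes of rows and columns, provided that we keep track of the column $b$.

Wherever $\sigma_n>\sigma$, the vector $v$ can be chosen locally as an analytic function of $C$. Its derivative in a direction $\dot C$ is

$$\dot v=-(H-\sigma^2I)^\dagger\dot Hv,\qquad \dot H=\dot C^TC+C^T\dot C. \tag{2.3}$$

In the setting of Definition 2.1, put $z=[\lambda x^T\ \ {-1}]^T$, so that $v=\pm z/\|z\|_2$. If $|\dot C|\le|C|$, then $\|\dot z\|_2\le\sqrt n\,\mu\|z\|_2$. Hence

$$\|\dot v\|_2\le\sqrt n\,\mu,\qquad |\dot v_b/v_b|\le\sqrt n\,\mu. \tag{2.4}$$

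A *sign class* $\mathcal Q$ is the set of all $m\times N$ matrices with a prescribed sign $+$, $-$ or $0$ in each position. It is convex. It is preserved by positive column scalings, in particular by changes of $\lambda$, and by componentwise perturbations with $\epsilon<1$.

The *bipartite graph* of $\mathcal Q$ joins row $i$ to column $j$ when $C_{ij}\neq0$. By a *matching* we mean a set of $N$ nonzero positions, one in each column and at most one in each row.

**Standing assumption** The bipartite graph of $\mathcal Q$ is connected, and $\mathcal Q$ contains a matrix of full column rank.

The rank condition says that a matching exists. It corresponds to the assumption $\sigma_{n+1}>0$ in [19]. Connectedness is a normalization: under (2.1), $v$ vanishes outside the component containing $b$, so the other components can be deleted.

**Lemma 2.1** *The matrices for which $\sigma_n>\sigma>0$ and $v$ has no zero entry are dense in $\mathcal Q$.*

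*Proof* Let $Y$ be a submatrix with $q$ columns, and let $r$ be the largest number of its nonzero entries that lie in distinct rows and columns. Then $\det(tI-Y^TY)=t^{q-r}f(t)$ for a polynomial $f$. Both $f(0)$ and the discriminant of $f$ are polynomials in the entries of $Y$. They are nonzero when $r$ such entries have distinct moduli and the others are set to zero. Thus, on an open dense subset of $\mathcal Q$, the matrix $C$ has full column rank and the nonzero singular values of every submatrix are simple.

Any nonempty open part of this subset contains an open set on which the supports $\mathcal J$ of $v$ and $\mathcal I$ of $u=Cv/\sigma$ are constant. Indeed, take a neighbourhood of a point where $|\mathcal I|+|\mathcal J|$ is largest. There the restrictions of $u$ and $v$ are singular vectors of the submatrix $C[\mathcal I,\mathcal J]$ for $\sigma$.

Suppose that a nonzero position $(i,j)$ satisfies exactly one of $i\in\mathcal I$ and $j\in\mathcal J$, and vary this entry alone. The submatrix does not change, so by continuity and simplicity neither do $\sigma$, $u$ and $v$. But the variation destroys the equation $(Cv)_i=0$ if $i\notin\mathcal I$, and the equation $(C^Tu)_j=0$ if $j\notin\mathcal J$. Hence no such position exists. By connectedness, $\mathcal J$ contains every column. □

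The next lemma is the symmetric case of Seneta's inequality [15]. We include a proof for completeness.

**Lemma 2.2** *Let $M\succeq0$ have nonpositive off-diagonal entries, and let its kernel be spanned by a positive unit vector $v$. Put $D=\operatorname{diag}(v)$. Then, for every vector $y$,*

$$\operatorname{osc}y\le\operatorname{tr}(M^\dagger)\operatorname{osc}(D^{-1}MDy).$$

*Proof* Put $L=D^{-1}MD$, $Z=D^{-1}M^\dagger D$ and $\pi_j=v_j^2$. Then $L\mathbf1=Z\mathbf1=0$ and $LZ=ZL=I-\mathbf1\pi^T$.

The column $z=Ze_k$ satisfies $(Lz)_j=-\pi_k<0$ for $j\ne k$. At an index $j$ where $z$ is largest, however, $(Lz)_j=\sum_iL_{ji}(z_i-z_j)\ge0$. Consequently $Z_{jk}\le Z_{kk}$ for all $j$.

Subtract from $Ly$ its smallest entry times $\mathbf 1$, and call the result $h$. Then $0\le h_k\le\operatorname{osc}(Ly)$, and

$$y_j-y_l=\sum_k(Z_{jk}-Z_{lk})h_k\le\operatorname{osc}(Ly)\sum_k(Z_{kk}-Z_{lk})=\operatorname{osc}(Ly)\operatorname{tr}Z.$$

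Since $\operatorname{tr}Z=\operatorname{tr}(M^\dagger)$, the lemma follows. □

## 3 Perturbation bounds for admissible patterns

In this section we first define the admissible patterns. We then prove a finite perturbation bound and deduce estimates for the condition numbers.

**Definition 3.1** A sign class is *admissible* if permutations and sign changes of rows and columns bring its members to the form

$$C=\begin{bmatrix}T&-X\\0&B\end{bmatrix}, \tag{3.1}$$

where $T$ is $p\times p$, $0\le p\le N$, and the following conditions hold.

(a) $T$ is upper triangular with positive diagonal and nonpositive off-diagonal entries, and $X\ge0$.

(b) Each row of $B$ has at most one positive and at most one negative entry.

(c) The column graph of $B$ has no cycle of length at most $n$.

The *column graph* has the columns of $B$ as vertices and one edge for each row with two nonzero entries. Two parallel edges form a cycle of length two. The column $\lambda b$ may occupy any position in (3.1).

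For example, in an incompatible core problem [14], the matrix $[\lambda b\ \ A]$ is square and upper bidiagonal, with all bidiagonal entries nonzero. Whatever their signs, its class is admissible with $p=N$.

**Lemma 3.1** *For a class of the form (3.1), each entry of $W=\operatorname{adj}(C^TC)$ is either zero or a homogeneous polynomial of degree $2n$, with nonnegative coefficients, in the moduli of the nonzero entries of $C$. Moreover, $W$ is irreducible for every $C\in\mathcal Q$.*

*Proof* The degree is clear. Put $F=\begin{bmatrix}T&-X\\0&I\end{bmatrix}$. Since $H=F^T\operatorname{diag}(I_p,B^TB)F$, we have

$$W=(\operatorname{adj}F)\begin{bmatrix}\det(B^TB)I_p&0\\0&\operatorname{adj}(B^TB)\end{bmatrix}(\operatorname{adj}F)^T. \tag{3.2}$$

Back substitution gives

$$(\operatorname{adj}F)_{jk}=\sum_{j=j_0<\dots<j_r=k}\ \prod_{i=1}^r|F_{j_{i-1}j_i}|\prod_{l\notin\{j_0,\dots,j_r\}}F_{ll},$$

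which has nonnegative coefficients. If $p=N$, the middle factor of (3.2) is the identity.

Otherwise let $q=N-p\geq 1$. By (c), any set of at most $n$ rows of $B$ has an acyclic bipartite graph. Each minor formed from such rows has at most one nonzero term, so it is zero or a signed monomial. The determinant in (3.2) occurs only if $q\le n$. In that case the Cauchy–Binet formula writes it as a sum of squares of monomials.

The same formula gives $\operatorname{adj}(B^TB)=\sum_Sw_Sw_S^T$. Here $S$ runs over the sets of $q-1$ rows, and $(w_S)_j$ is $(-1)^j$ times the minor of these rows with column $j$ deleted. If $w_S\ne0$, it spans the kernel of these rows. By (b), $|w_S|$ lies in that kernel too, so $w_S=\pm|w_S|$. Every nonzero entry of $w_Sw_S^T$ is therefore a monomial with coefficient one. This proves the first assertion.

It follows that the zero pattern of $W$ is constant on $\mathcal Q$. For generic $C\in\mathcal Q$, the matrix $H$ is nonsingular and $H_{jk}\ne0$ whenever columns $j$ and $k$ share a row. By connectedness $H$ is then irreducible, and hence so is $W=\det(H)H^{-1}$. □

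When $\sigma_n>\sigma$, define

$$\omega=\sum_{k=1}^n\frac{\sigma^2}{\sigma_k^2-\sigma^2},\qquad
\tau=\begin{cases}1+\omega,&\text{if every row of $C$ has at most two nonzero entries},\\ n+\omega,&\text{otherwise.}\end{cases}$$

**Theorem 3.1** *Let $\mathcal Q$ be admissible. Then every $C\in\mathcal Q$ satisfies (2.1), and the entries of $x$ are nonzero, with signs determined by $\mathcal Q$. Let $|\Delta_A|\le\epsilon|A|$ and $|\Delta_b|\le\epsilon|b|$ with $0\le\epsilon<1$, and put*

$$\eta=\left(\frac{1+\epsilon}{1-\epsilon}\right)^{2n}-1.$$

*If $\tau\eta<1$, then*

$$|\Delta_x|\le\frac{\tau\eta}{1-\tau\eta}\,|x|. \tag{3.3}$$

*Proof* Bring the class to the form (3.1). By Lemma 3.1, $W\neq0$, so $\sigma_n>0$. The eigenvalues of $W$ are $\rho=\sigma_1^2\cdots\sigma_n^2$, with eigenvector $v$, and $\rho\sigma^2/\sigma_k^2$ for $k\le n$. By the Perron–Frobenius theorem, $\rho$ is simple and $v$ can be taken positive. Together with (2.2), this proves the first assertions.

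Put $D=\operatorname{diag}(v)$ and $P=D^{-1}WD/\rho$. We claim that

$$\operatorname{osc}y\le\tau\operatorname{osc}\big((I-P)y\big)\quad\text{for all }y. \tag{3.4}$$

For $M=I-W/\rho$ we have $\operatorname{tr}(M^\dagger)=\sum_{k\le n}\sigma_k^2/(\sigma_k^2-\sigma^2)=n+\omega$. Lemma 2.2 therefore gives (3.4) with $n+\omega$.

If each row has at most two nonzero entries, two entries in the same row have opposite signs. Thus Lemma 2.2 also applies to $M=H-\sigma^2I$. From $HW=\rho\sigma^2I$ we get $D^{-1}MDP=\sigma^2(I-P)$, and hence

$$\operatorname{osc}(Py)\le\omega\operatorname{osc}\big((I-P)y\big).$$

Writing $y=Py+(I-P)y$ gives (3.4) with $1+\omega$.

Now mark the perturbed quantities with a tilde. The perturbed matrix lies in $\mathcal Q$. With $\alpha=(1-\epsilon)^{2n}$ and $\beta=(1+\epsilon)^{2n}$, Lemma 3.1 and the monotonicity of the Perron root give

$$\alpha W\le\tilde W\le\beta W,\qquad \alpha\rho\le\tilde\rho\le\beta\rho.$$

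Let $y=D^{-1}\tilde v>0$. Applying the matrix inequalities to $\tilde v$, we obtain

$$\frac{\tilde\rho}{\beta\rho}\le\frac{(Py)_j}{y_j}\le\frac{\tilde\rho}{\alpha\rho}\quad\text{for all }j.$$

This interval contains $1$ and has length at most $\beta/\alpha-1=\eta$. Therefore $\operatorname{osc}((I-P)y)\le\eta\max_jy_j$, and (3.4) yields $\min_jy_j\ge(1-\tau\eta)\max_jy_j$. By (2.2), $\tilde x_j/x_j=y_j/y_b$. This quotient lies between $1-\tau\eta$ and $(1-\tau\eta)^{-1}$, which proves (3.3). □

**Theorem 3.2** *Every matrix in an admissible class satisfies*

$$\frac{\sigma_n^2+\sigma_{n+1}^2}{\sigma_n^2-\sigma_{n+1}^2}\ \le\ \nu\ \le\ 4n\tau\ \le\ \frac{4n^2\sigma_n^2}{\sigma_n^2-\sigma_{n+1}^2}. \tag{3.5}$$

*The upper bounds also hold for $\mu$.*

*Proof* The upper bounds follow from (3.3), since $\eta=4n\epsilon+O(\epsilon^2)$ and $\tau\le\sum_{k\le n}\sigma_k^2/(\sigma_k^2-\sigma^2)$.

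Call the left-hand side $\gamma$, and let $v'\perp v$ be a right singular vector for $\sigma_n$. The vector $D^{-1}v'$ is not constant. We can thus choose scalars $a,a'$ such that $\delta=aD^{-1}v'+a'\mathbf1$ has largest entry $1$ and smallest entry $-1$.

For $\dot C=C\operatorname{diag}(\delta)$ we have $|\dot C|\le|C|$ and $\dot Hv=(H+\sigma^2I)(av'+a'v)$. By (2.3), $\dot v=-\gamma av'$, so $\operatorname{osc}(D^{-1}\dot v)=2\gamma$. On the other hand, $\dot x_j/x_j=\dot v_j/v_j-\dot v_b/v_b$ shows that this oscillation is at most $2\nu$. □

On admissible patterns, therefore, the ratio $\sigma_{n+1}/\sigma_n$ determines $\nu$ to within a factor $4n^2$. This holds regardless of $m$, $\lambda$, $\hat\sigma_n$ and $\|x\|_2$.

## 4 Characterization of the patterns

In this section we show that no other sign class admits a bound of this kind, even for the mixed condition number. We then treat sparsity patterns with arbitrary signs.

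For $0<\theta<1$, put

$$\mu_\theta=\sup\{\mu(C):\ C\in\mathcal Q,\ \ \hat\sigma_n>\sigma>0,\ \ x\ne0,\ \ \sigma\le\theta\sigma_n\}.$$

We say that $\mathcal Q$ has *property* (B) if $\mu_\theta<\infty$ for every such $\theta$.

**Lemma 4.1** *If $\mathcal Q$ has property (B), then every member of full column rank satisfies (2.1).*

*Proof* Suppose that such a member $C$ violates (2.1). Among the nonzero $w\in\ker(H-\sigma^2I)$ with $w_b=0$, choose one with minimal support $\mathcal J$. By minimality, every kernel vector supported in $\mathcal J$ is a multiple of $w$.

Let $D$ be diagonal, with entries $1$ on $\mathcal J$ and $2$ elsewhere, and put $C_0=CD\in\mathcal Q$. Then

$$C_0^TC_0-\sigma^2I=D(H-\sigma^2I)D+\sigma^2(D^2-I)$$

is positive semidefinite with kernel spanned by $w$. So $C_0$ has $\sigma_n>\sigma>0$ and $v_b=0$.

On a small convex neighbourhood of $C_0$, the vector $v$ is analytic and $0<\sigma\le\theta\sigma_n$ for some $\theta<1$. By Lemma 2.1, it contains a matrix $C_1\in\mathcal Q$ with $v_b\ne0$ and $|C_1-C_0|\le|C_0|/2$.

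Along $C_0+t(C_1-C_0)$ we have $|\dot C|\le|C|$, and $v_b$ has a zero of finite order at $t=0$. Hence $|\dot v_b/v_b|\to\infty$ as $t\downarrow0$. For small $t>0$ we have $0<|v_b|<1$, so (2.1) holds and $x\ne0$. Now (2.4) contradicts (B). □

The first part of the next proof establishes a form of Shapiro's theorem (see [11, Section 4]). We give the argument because we also need the signs to be locally constant.

**Lemma 4.2** *Let $\mathcal Q$ have property (B), and fix a matching. There are signs $s_1,\dots,s_N\in\{\pm1\}$ such that*

$$(s_jC_{ij})(s_kC_{ik})<0 \tag{4.1}$$

*whenever $j\ne k$, $C_{ij}C_{ik}\ne0$, and row $i$ is either matched to $j$ or unmatched. In particular, an unmatched row has at most two nonzero entries.*

*Proof* Let $C\in\mathcal Q$ have full column rank, put $G=H^{-1}$, and let $y$ be a positive vector. Minimize $y^T\Lambda y$ over diagonal matrices $\Lambda$ with $\Lambda-G\succeq0$. The minimum is attained, since feasibility implies $\Lambda_{jj}\ge G_{jj}>0$.

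At a minimizer, the smallest eigenvalue of $\Lambda-G$ is zero. It is simple by Lemma 4.1, because $\Lambda^{-1/2}G\Lambda^{-1/2}$ is the inverse Gram matrix of $C\Lambda^{1/2}\in\mathcal Q$. If $w$ is its unit eigenvector, its gradient with respect to the diagonal of $\Lambda$ is $(w_j^2)$. The Lagrange condition says that $(y_j^2)$ is proportional to $(w_j^2)$. Thus the kernel of $\Lambda-G$ is spanned by $(s_jy_j)$ for a sign vector $s$.

It follows that, for every sign vector $s'$,

$$\sum_{j,k}s'_js'_kG_{jk}y_jy_k\le y^T\Lambda y,$$

with equality exactly when $s'=\pm s$. So $s$, normalized by $s_b=1$, is the unique maximizer of the left-hand side over a finite set. It is therefore locally constant in $(C,y)$, and in particular independent of $y$. Letting $y\to e_j+e_k$ in the maximizing property gives

$$s_js_kG_{jk}\ge0. \tag{4.2}$$

Let $E$ have entries $\pm1$, with the signs of $\mathcal Q$, on the matching and zeros elsewhere. The members of $\mathcal Q$ with $\|C-E\|_2<1$ form a nonempty convex set of matrices of full column rank, so they share one vector $s$. By continuity, (4.2) also holds at all points near $E$ in the closure of $\mathcal Q$.

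Given $i,j,k$ as in the statement, obtain such a point from $E$ by inserting small entries of the correct signs in whichever of $(i,j)$ and $(i,k)$ are not in the matching. Its Gram matrix is diagonal apart from the entries $C_{ij}C_{ik}$ in positions $(j,k)$ and $(k,j)$. Hence $G_{jk}$ has the sign of $-C_{ij}C_{ik}$, and (4.1) follows. The last assertion holds because three numbers cannot have pairwise opposite signs. □

The *digraph of a matching* has the columns as vertices. It has an arc $j\to k$, for $j\neq k$, if the row matched to $j$ has a nonzero entry in column $k$.

**Lemma 4.3** *If $\mathcal Q$ has property (B), then the digraph of any matching has no directed cycle of length at most $n$.*

*Proof* By Lemma 4.2, we may change signs so that the matched entries are positive, the other entries of matched rows are nonpositive, and two nonzero entries of an unmatched row have opposite signs.

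Suppose that a directed cycle has vertex set $\mathcal J$, with $\ell=|\mathcal J|\le n$. By connectedness, some row $i$ meets a column $j\in\mathcal J$ and a column $k\notin\mathcal J$. If row $i$ is matched, we can arrange that it is matched to $j$ or to $k$.

Consider the square submatrix with columns $\mathcal J\cup\{k\}$ whose rows are those matched to $\mathcal J$ and one further row. The further row is the one matched to $k$ if $i$ is matched to $j$, and is row $i$ otherwise. Sign it so that its entry in column $k$ is positive, and label it $k$. Label the other rows by their matched columns.

Let $\Pi$ be the permutation matrix of the cycle. For $t>0$ and $1\le a\le2$, give the submatrix the value

$$Y=\begin{bmatrix}I-\Pi&0\\0&0\end{bmatrix}+t\left(\ell a\,e_je_j^T+e_ke_k^T-\sqrt\ell\,F\right),$$

where $F=e_je_k^T$ if $i$ is matched to $j$, and $F=e_ke_j^T$ otherwise. Set the matched entries of the remaining columns to $1$ and all other entries to zero. This defines a matrix $C(t,a)$ in the closure of $\mathcal Q$.

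The left and right kernels of the first term of $Y$ are both spanned by the orthonormal columns of $V_0=[\mathbf1_{\mathcal J}/\sqrt\ell\ \ \ e_k]$. Block inversion in an orthonormal basis extending $V_0$ gives, uniformly in $a$,

$$tY^{-1}=V_0R_a^{-1}V_0^T+O(t),\qquad R_a=\begin{bmatrix}a&-1\\0&1\end{bmatrix}\ \text{ or }\ \begin{bmatrix}a&0\\-1&1\end{bmatrix}.$$

Accordingly,

$$R_a^TR_a=\begin{bmatrix}a^2&-a\\-a&2\end{bmatrix}\ \text{ or }\ \begin{bmatrix}a^2+1&-1\\-1&1\end{bmatrix}.$$

In either case the eigenvalues are distinct for all $a\in[1,2]$, and the eigenvectors at $a=1$ differ from those at $a=2$. Hence there are constants $\theta<1$ and $c>0$ such that, for all small $t$:

- $0<\sigma<\theta\sigma_n$ along the whole segment $1\le a\le2$;
- the lines spanned by $v$ at the two ends make an angle greater than $c$.

For each such $t$, fill the missing positions of the pattern with entries of the correct signs, independent of $a$ and so small that both properties persist. The segment now lies in $\mathcal Q$, and $|\partial C/\partial a|\le\ell t|C|$.

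By (2.4), Lemma 2.1 and continuity, $\|\dot v\|_2\le\sqrt n\,\mu_\theta$ whenever $C\in\mathcal Q$, $0<\sigma<\theta\sigma_n$ and $|\dot C|\le|C|$. Integration over $a$ gives $c\le\ell t\sqrt n\,\mu_\theta$. This is false for small $t$. □

The remaining step is combinatorial. It follows the construction of the Dulmage–Mendelsohn decomposition [6].

**Lemma 4.4** *If the conclusions of Lemmas 4.2 and 4.3 hold for every matching, then $\mathcal Q$ is admissible.*

*Proof* Fix a matching and normalize the signs as in the preceding proof. Let $\mathcal J$ consist of the columns met by unmatched rows and all columns reachable from them in the digraph. Let $\mathcal I$ consist of the unmatched rows and the rows matched to $\mathcal J$. These rows vanish outside $\mathcal J$. We obtain the block form (3.1) with $B=C[\mathcal I,\mathcal J]$, with $X\ge0$, and with a square $T$ having positive diagonal and nonpositive off-diagonal entries.

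Each matched row of $\mathcal I$ can be made unmatched by shifting the matching along a path that starts at an unmatched row. So every row of $B$ has at most two nonzero entries. By (4.1), condition (b) holds.

Suppose that the column graph of $B$ has a cycle of length at most $n$. Orient the cycle and match each of its columns to the row of its outgoing edge. Match every other column in the same component of the column graph to the first edge of a shortest path to the cycle. Keep the original matching on all remaining columns. The new matching has a directed cycle of length at most $n$, a contradiction. Thus (c) holds.

If the digraph on the columns of $T$ is acyclic, a simultaneous permutation makes $T$ upper triangular, and (a) holds. Otherwise it has a directed cycle, necessarily of length $N$. Then $\mathcal J$ is empty and $C=T$. There are no further arcs, because a chord would create a shorter directed cycle. Each row of $C$ therefore has exactly two nonzero entries, of opposite signs, and the column graph of $C$ is a single cycle of length $N$. So $C$ has the form (3.1) with $p=0$. □

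We can now state the main result.

**Theorem 4.1** *Let $\mathcal Q$ be a sign class that has a connected bipartite graph and contains a matrix of full column rank. The following statements are equivalent.*

(i) *$\mathcal Q$ is admissible.*

(ii) *Every $C\in\mathcal Q$ satisfies the Golub–Van Loan condition, has a solution without zero entries, and obeys $\mu\le\nu\le4n(n+\omega)$.*

(iii) *$\mu_\theta<\infty$ for every $0<\theta<1$.*

*Proof* Theorems 3.1 and 3.2 show that (i) implies (ii). If (ii) holds, then $\mu_\theta\le4n^2/(1-\theta^2)$. Lemmas 4.2–4.4 show that (iii) implies (i). □

Statement (i) does not refer to the position of $b$. So whether (ii) and (iii) hold does not depend on which column is taken as the right-hand side.

**Corollary 4.1** *Consider a sparsity pattern that has a connected bipartite graph and a matching. All sign classes with this sparsity pattern are admissible if and only if the bipartite graph is a tree and every row left unmatched by some matching has at most two nonzero entries.*

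*Proof* The condition on the rows is necessary by Theorem 4.1 and Lemma 4.2, so assume it. Fix a matching. Contract each matched row into its column, and each unmatched row into one of the columns it meets. This gives a connected loopless multigraph on the columns, which is a tree exactly when the bipartite graph is a tree. Its edges correspond to the requirements (4.1).

If it is a tree, these requirements can be met one edge at a time, whatever the signs of the entries. Moreover, no matching has a directed cycle. Lemma 4.4 then applies.

If it has a cycle, (4.1) forces the product of the numbers $-C_{ij}C_{ik}$ around the cycle to be positive. Reversing the sign of one uncontracted entry on the cycle reverses the sign of this product. So some sign class is not admissible. □

## 5 Examples

We first compare Theorem 3.2 with the gap and with normwise estimates. We then show that the bounds are sharp, and that acyclicity alone is not enough. All figures below come from the stated formulas.

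**Example 1** Let $\lambda=1$, and let $C=[b\ \ A]$ be upper bidiagonal of order $N$, with diagonal $(4,\dots,4,1)$ and superdiagonal entries $-1$. The last row shows that $\sigma\le1$, and Weyl's inequality gives $\sigma_n\ge3$. Thus $\omega\le n/8$, and

$$\mu\le\nu\le4n+n^2/2.$$

The singular vectors $u,v$ for $\sigma$ can be taken positive. With $u_0=0$, they satisfy $4u_j=\sigma v_j+u_{j-1}$ and $v_{j+1}=4v_j-\sigma u_j$ for $j\le n$. Induction gives $u_j\le v_j$ and $v_{j+1}\ge3v_j$, so $\|x\|_2\ge3^n$. Also $\|C^{-1}\|_1\le4/3$ and $\|C^{-1}\|_\infty\le1$, so $\sigma\ge1/2$. Taking the Rayleigh quotient at $x$, we get

$$\hat\sigma_n-\sigma\le\hat\sigma_n^2-\sigma^2\le\frac{\|b\|_2^2-\sigma^2}{\|x\|_2^2}\le\frac{16}{\|x\|_2^2}\le16\cdot9^{-n}.$$

The derivative of the TLS solution with respect to $b$ has spectral norm $\hat\sigma_n/(\hat\sigma_n^2-\sigma^2)$ [18, Section 3]. Hence the relative normwise condition number $\kappa$ of [19] satisfies

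$$\kappa\ge\frac{\hat\sigma_n}{\hat\sigma_n^2-\sigma^2}\,\frac{\|C\|_F}{\|x\|_2}\ge\frac{3^n}{8}.$$

**Table 1** Bounds for Example 1

| $n$ | $\hat\sigma_n-\sigma_{n+1}$ at most | $\kappa$ at least | $\mu$ and $\nu$ at most |
|---|---|---|---|
| 10 | $4.6\times10^{-9}$ | $7.3\times10^{3}$ | 90 |
| 20 | $1.4\times10^{-18}$ | $4.3\times10^{8}$ | 280 |
| 40 | $1.1\times10^{-37}$ | $1.5\times10^{18}$ | 960 |

Here $v_b\le3^{-n}$. A bound of order $n\epsilon$ on the norm of the change in $v$, as in [2, 3, 7], thus controls $x$ only for exponentially small $\epsilon$. Theorem 3.1 applies up to $\epsilon$ of order $n^{-2}$.

**Example 2** This example shows that the factor $4n$ cannot be reduced, even for $\mu$. Fix $n\ge1$ and $0<\theta<1$. For $t>0$ and real $\xi$, let $T$ be upper bidiagonal of order $n$, with diagonal entries $t^{1-n}\mathrm e^{\xi}$ and superdiagonal entries $-t^{-n}\mathrm e^{-\xi}$. Put

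$$C=[\lambda b\ \ A]=\begin{bmatrix}\theta\mathrm e^{-\xi}&-t\mathrm e^{-\xi}e_1^T\\0&T\end{bmatrix}.$$

Then $|\partial C/\partial\xi|=|C|$ and $(T^{-1})_{j,j+k}=t^{n-1-k}\mathrm e^{-(2k+1)\xi}$. So $C^{-1}$ extends analytically to $t=0$, where its nonzero singular values are $\mathrm e^\xi/\theta$ and $\mathrm e^{-(2n-1)\xi}$. In particular, $\sigma$ is analytic near $(t,\xi)=(0,0)$. At $\xi=0$ we have $\omega\to\theta^2/(1-\theta^2)$ as $t\to0$.

With $Y=(T^TT)^{-1}$, equation (2.2) becomes

$$\left(I+t^2\mathrm e^{-2\xi}Ye_1e_1^T-\sigma^2Y\right)\lambda x=-\theta t\,\mathrm e^{-2\xi}Ye_1.$$

Thus $\lambda x/t$ is also analytic near $(0,0)$, and at $t=0$ it equals $-\theta(\mathrm e^{4n\xi}-\theta^2)^{-1}e_1$. Differentiation at $\xi=0$ gives $\liminf_{t\to0}\mu\ge4n/(1-\theta^2)$. Together with Theorem 3.2, this yields

$$\lim_{t\to0}\mu=\lim_{t\to0}\nu=\frac{4n}{1-\theta^2}=\lim_{t\to0}4n(1+\omega).$$

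So core problems attain the bound $4n(1+\omega)$ in the limit, for every $n$ and every positive limiting value of $\omega$. Letting $\theta\to1$ shows that $4n$ is also the best factor in $4n(n+\omega)$.

**Example 3** For general admissible patterns, a term of order $n^2$ is needed even when $\omega\to0$. Let $n=4d$. Label the rows and columns of a square matrix $C_1=[A\ \ b]$ by $z_0,\dots,z_d$, $w_1,\dots,w_d$ and $p_1,\dots,p_{2d}$, where $z_0$ is the column $b$. Its nonzero entries are:

- $-R\mathrm e^{-\xi}$ at $(z_0,p_1),(p_1,p_2),\dots,(p_{2d-1},p_{2d})$, where $R>0$;
- $-1$ at $(z_{i-1},w_i)$ and $(z_i,w_i)$, for $1\le i\le d$;
- $\mathrm e^\xi$ at each $(p_k,p_k)$, and $1$ elsewhere on the diagonal.

This pattern is a tree and is admissible with $p=N$. Write

$$G=(C_1^TC_1)^{-1}=\begin{bmatrix}G_{11}&g\\g^T&g_0\end{bmatrix},\qquad g_0=2+\sum_{k=1}^{2d}R^{2k}\mathrm e^{-4k\xi}.$$

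In the graph of $G$, the unique shortest path from $z_0$ to $z_d$ is $z_0,z_1,\dots,z_d$, and $G_{z_{i-1}z_i}=1$. The eigenvalue equation for $H^{-1}$ gives

$$x=-\frac{\sigma^2}{\lambda^2}(I-\sigma^2G_{11})^{-1}g.$$

Here $\lambda^2/\sigma^2$ is the largest eigenvalue of $\lambda^2H^{-1}$. It is analytic in $(\lambda,\xi)$ near $\lambda=0$, where it equals $g_0$. Expanding the inverse, we see that $\lambda^{2-2d}x_{z_d}$ is analytic and equals $-g_0^{-d}$ at $\lambda=0$. Hence, at $\xi=0$,

$$\lim_{\lambda\to0}\omega=0,\qquad \liminf_{\lambda\to0}\nu\ge d\,|\partial_\xi\log g_0|.$$

The last quantity tends to $8d^2=n^2/2$ as $R\to\infty$.

In contrast, each entry of $x_{LS}=-g/g_0$ is, up to sign, a quotient of two polynomials from Lemma 3.1. So the componentwise condition number $\nu_{LS}$ of the LS solution is at most $4n$. Taking $n\ge12$ and $R$ large shows that the limit $\nu\to\nu_{LS}$ stated in [19] can fail when $x_{LS}$ has zero entries.

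**Example 4** Let $\lambda=1$ and

$$[A\ \ b]=\begin{bmatrix}a&0&0\\0&1&0\\0&0&2\\1&1&1\end{bmatrix}.$$

The bipartite graph is a tree, so the singular values are determined to high relative accuracy [3]. However, the last row has three nonzero entries and can be left unmatched, so the class is not admissible.

At $a=1$, the eigenvalues of $H$ are $4\pm\sqrt3$ and $1$, and $v=(1,-1,0)^T/\sqrt2$. By (2.3), $\partial v_b/\partial a=\sqrt2/6$ there. By (2.4), $\mu$ grows at least like a multiple of $1/|a-1|$ as $a\to1$. Meanwhile $\sigma_3/\sigma_2$ tends to $(4-\sqrt3)^{-1/2}<0.67$.

## 6 Concluding remarks

For connected sign patterns that allow full column rank, there are exactly two possibilities. On an admissible pattern, the Golub–Van Loan condition always holds and $\nu\le4n(n+\omega)$, however small $\hat\sigma_n-\sigma_{n+1}$ may be. On any other pattern, keeping $\sigma_{n+1}/\sigma_n$ away from one does not suffice to bound even the mixed condition number.

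For core problems, the sharp bound $4n(1+\omega)$ concerns relative perturbations of the bidiagonal entries. It does not cover the errors made in reducing a dense problem to core form.

Two questions remain open. For general admissible patterns with $\omega\to0$, Theorem 3.2 and Example 3 place the best constant in front of $n^2$ between $1/2$ and $4$, but do not determine it. The classification for problems with several right-hand sides is also unknown to us.

## References

1. Baboulin, M., Gratton, S.: A contribution to the conditioning of the total least-squares problem. SIAM J. Matrix Anal. Appl. **32**, 685–699 (2011)
2. Deift, P., Demmel, J., Li, L.-C., Tomei, C.: The bidiagonal singular value decomposition and Hamiltonian mechanics. SIAM J. Numer. Anal. **28**, 1463–1516 (1991)
3. Demmel, J., Gragg, W.: On computing accurate singular values and eigenvalues of matrices with acyclic graphs. Linear Algebra Appl. **185**, 203–217 (1993)
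4. Demmel, J., Gu, M., Eisenstat, S., Slapničar, I., Veselić, K., Drmač, Z.: Computing the singular value decomposition with high relative accuracy. Linear Algebra Appl. **299**, 21–80 (1999)
5. Diao, H.-A., Sun, Y.: Mixed and componentwise condition numbers for a linear function of the solution of the total least squares problem. Linear Algebra Appl. **544**, 1–29 (2018)
6. Dulmage, A.L., Mendelsohn, N.S.: Coverings of bipartite graphs. Can. J. Math. **10**, 517–534 (1958)
7. Eisenstat, S.C., Ipsen, I.C.F.: Relative perturbation techniques for singular value problems. SIAM J. Numer. Anal. **32**, 1972–1988 (1995)
8. Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. **17**, 883–893 (1980)
9. Jia, Z., Li, B.: On the condition number of the total least squares problem. Numer. Math. **125**, 61–87 (2013)
10. Meng, Q.-L., Diao, H.-A., Bai, Z.-J.: Condition numbers for the truncated total least squares problem and their estimations. arXiv:2004.12082 (2020)
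11. Ning, L., Georgiou, T.T., Tannenbaum, A., Boyd, S.P.: Linear models based on noisy data and the Frisch scheme. arXiv:1304.3877 (2013)
12. Osipov, A.: Evaluation of small elements of the eigenvectors of certain symmetric tridiagonal matrices with high relative accuracy. Appl. Comput. Harmon. Anal. **43**, 173–211 (2017)
13. Paige, C.C., Strakoš, Z.: Scaled total least squares fundamentals. Numer. Math. **91**, 117–146 (2002)
14. Paige, C.C., Strakoš, Z.: Core problems in linear algebraic systems. SIAM J. Matrix Anal. Appl. **27**, 861–875 (2006)
15. Seneta, E.: Sensitivity of finite Markov chains under perturbation. Stat. Probab. Lett. **17**, 163–168 (1993)
16. Shader, B.L.: Least squares sign-solvability. SIAM J. Matrix Anal. Appl. **16**, 1056–1073 (1995)
17. Wang, S., Li, H., Yang, H.: A note on the condition number of the scaled total least squares problem. arXiv:1708.00557 (2017)
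18. Xie, P., Wei, Y., Xiang, H.: Perturbation analysis and randomized algorithms for large-scale total least squares problems. arXiv:1401.6832 (2014)
19. Zhou, L., Lin, L., Wei, Y., Qiao, S.: Perturbation analysis and condition numbers of scaled total least squares problems. Numer. Algorithms **51**, 381–399 (2009)
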